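# Approximate Sufficiency at a Single Noise Level: A $\sqrt d$ Law for Conditional Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** A text-to-image diffusion model sees its caption only through a pre-trained encoder. Oko, Lin, Cai and Mei showed that an encoder which discards $\varepsilon$ nats about a $d$-dimensional image raises the squared denoising error by $O(d\varepsilon)$. We determine the true worst case. For images of norm at most $\sqrt d$ and unit noise, it has order
$$\min\Big\{d,\ d\varepsilon,\ \varepsilon\sqrt{d\log(e+1/\varepsilon)}\Big\}.$$
The upper bound comes from writing the error as a covariance with the squared norm of the noise. The same function, evaluated at $\varepsilon=(\log N)/n$, is the minimax rate for learning a conditional denoiser from $n$ samples and $N$ candidate distributions. Empirical risk minimization over the candidates can be worse by a factor of nearly $\sqrt d$. The exponent $1/2$ remains optimal in joint generative hierarchical models with bounded alphabet and branching, where it governs both the narrowest critical windows and the minimax denoising risk.

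## 1 Introduction

A conditional diffusion model is trained to recover an image $X\in\mathbb R^d$ from a noisy copy $Z_t=tX+\sqrt t\,g$, with $g\sim\mathcal N(0,I_d)$, and an embedding $F(Y)$ of the caption $Y$. Oko, Lin, Cai and Mei [OLCM25] measure the encoder $F$ by its *sufficiency*
$$\mathrm{Suff}(F)=\mathbb E\,\mathrm{KL}\big(P_{X|Y}\,\|\,P_{X|F(Y)}\big)=I(X;Y\mid F(Y)),$$
and they prove that contrastive pre-training makes it small. The cost of replacing the caption by its embedding is
$$\mathrm{Err}_t(F)=\mathbb E\,\big\|\mathbb E[X\mid Z_t,Y]-\mathbb E[X\mid Z_t,F(Y)]\big\|^2 .$$

Two facts relate these quantities.

- *At each noise level*, $\mathrm{Err}_t(F)\le 2d\,\mathrm{Suff}(F)$ for pixels in $[-1,1]$ [OLCM25, Proposition 3].
- *Over all noise levels*, $\int_0^\infty \mathrm{Err}_t(F)\,dt=2\,\mathrm{Suff}(F)$, by the mismatched estimation formula [Ver10].

The first has a factor $d$ and the second has none. The gap leads to two questions.

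1. *How much can one discarded nat cost at a single noise level?* The integral formula permits a tall, narrow spike. Bounding its height is the same as bounding how abruptly a diffusion can commit to what the caption describes.
2. *Does the worst case matter for learning, and does it occur in hierarchical data?* A spike might require an unstructured distribution with exponentially many parameters. The joint generative hierarchical models (JGHMs) of [OLCM25] have only $O(\log d)$ parameters when the alphabet and branching are fixed.

Section 3 answers the first question with a **$\sqrt d$ law**. We prove an upper bound that assumes nothing about density ratios or the size of the pixels. We then match it, up to absolute constants, for every $d$ and $\varepsilon$. The same law gives the **minimax rate** for learning a denoiser over a finite class.

Section 4 answers the second. In every JGHM, ignoring the caption entirely costs only $O(\log S/\sqrt d)$ per pixel at a fixed noise level, where $S$ is the alphabet size. For every $\alpha>0$, some JGHMs with fixed alphabet and branching attain this up to a factor $d^\alpha$. Their minimax per-pixel risk at the hardest $t\in[1,2]$ is $1/(n\sqrt d)$, up to $d^\alpha$ and logarithms.

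## 2 Related literature

**Approximate sufficient statistics.** The sufficiency measure, its link to the contrastive loss, and the JGHM come from [OLCM25]. Lin and Mei [LM25] extend the measure to other divergences and losses. Proposition 3 of [OLCM25] is the closest predecessor of our Theorem 1.

**Denoising with the wrong prior.** Integral formulas for the excess error are due to Guo, Shamai and Verdú [GSV05] and Verdú [Ver10]. At a fixed noise level, the empirical Bayes literature bounds it by the Hellinger distance between the noisy laws. Jiang and Zhang [JZ09] did so in one dimension, and Chen and Wu [CWu26] found the sharp logarithm for compactly supported priors. The multivariate bounds of [SG20, WWY24] use a regularized denoiser and carry a factor of at least $d$. Other recent comparisons of divergences between Gaussian mixtures appear in [LM26, arX26]. We use the KL divergence between the priors, which is what sufficiency controls. To our knowledge, the dependence on $\sqrt d$ and its sharpness are new.

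**Learning denoisers.** Empirical risk minimization for denoising is analyzed in [BMR20, GPPX24, OLCM25], and rare mixture components are used as hard instances in [GPPX24]. Our estimator is the denoiser of the averaged Bayes predictive distribution of [Bar87, YB99].

**Critical windows and sharp thresholds.** Features of a diffusion sample are often decided within a short range of noise levels [LC24, CWa26], including in hierarchical models [SFW24]. The scale $d^{-1/2}$ is classical. It is the smallest detectable change in a parameter shared by $d$ independent variables, which underlies the finite-size scaling bound of [CCFS86] and channel dispersion [PPV10]. That observation controls the change in a bounded statistic. We need a bound nearly proportional to $\varepsilon$ for an unbounded one.

Our examples adapt known coding ideas: random binning [Wyn75], Poisson codebooks [AB15], Gaussian weights on codewords [LB14], and codes placed on trees [Mos01]. The recursive construction is in the spirit of polar codes with large random kernels [GRY22].

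## 3 Denoising with approximate sufficient statistics

Throughout, $X$ is a bounded random vector and $Y$ takes values in a standard Borel space. Logarithms are natural, and $c,C$ denote positive absolute constants. Put
$$\ell(\varepsilon)=\log(e+1/\varepsilon),\qquad \Psi_d(\varepsilon)=\varepsilon\big(\sqrt{d\,\ell(\varepsilon)}+\ell(\varepsilon)\big),\qquad \Phi_d(\varepsilon)=\min\big\{d,\ d\varepsilon,\ \varepsilon\sqrt{d\,\ell(\varepsilon)}\big\},$$
with $\Psi_d(0)=\Phi_d(0)=0$. The map $\varepsilon\mapsto\varepsilon f(1/\varepsilon)$ is concave whenever $f$ is. Hence $\Psi_d$ and $\Phi_d$ are concave and, being nonnegative on $[0,\infty)$, nondecreasing.

The I-MMSE formula [GSV05] states that $\frac{d}{dt}I(X;Z_t)=\frac12\mathbb E\|X-\mathbb E[X\mid Z_t]\|^2$. Applying it conditionally on $F(Y)$ and on $Y$, and subtracting, gives
$$\frac{d}{dt}\,I(Y;Z_t\mid F(Y))=\frac12\,\mathrm{Err}_t(F).\tag{1}$$

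### 3.1 An upper bound for every distribution

For a law $\mu$ on $\mathbb R^d$, let $\mathsf M_\mu(z)=\mathbb E_{X\sim\mu}[X\mid Z_t=z]$. The regret from using the prior $\nu$ when the truth is $\mu$ is
$$\mathrm{Reg}_t(\mu,\nu)=\mathbb E_{X\sim\mu}\|\mathsf M_\mu(Z_t)-\mathsf M_\nu(Z_t)\|^2 .$$

**Theorem 1 (The $\sqrt d$ law).** *For all compactly supported $\mu,\nu$ and all $t>0$,*
$$\mathrm{Reg}_t(\mu,\nu)\le\frac{29}{t}\,\Psi_d\big(\mathrm{KL}(\mu\|\nu)\big).$$
*Consequently every encoder satisfies $\mathrm{Err}_t(F)\le\frac{29}{t}\Psi_d(\mathrm{Suff}(F))$.*

The bound does not depend on the size of the support. For fixed $t$ and fixed sufficiency, the error per pixel is $O(d^{-1/2})$, where the earlier bound was constant.

**Proof strategy.** Take $t=1$, $X\sim\nu$ and $Z=X+g$. Let $\rho(X)$ and $R(Z)$ be the likelihood ratios of $\mu$ to $\nu$ before and after the noise. Define
$$W=\rho(X)\log\frac{\rho(X)}{R(Z)}-\rho(X)+R(Z)\ \ge 0 .$$
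Its mean is the part of $\mathrm{KL}(\mu\|\nu)$ that the noise destroys. We show that
$$\mathrm{Reg}_1(\mu,\nu)=\mathrm{Cov}\big(\|g\|^2,\,W\big).\tag{2}$$
The first argument fluctuates on the scale $\sqrt d$. The second can have heavy tails, but its heaviest part depends on $X$ alone and is therefore independent of $g$. Appendix A.1 gives the details.

### 3.2 The exact worst case

We now fix $t=1$. Other values follow by rescaling $X$.

**Theorem 2 (Sharpness).** *For all $d\ge1$ and $\varepsilon>0$,*
$$c\,\Phi_d(\varepsilon)\ \le\ \sup\mathrm{Err}_1(F)\ \le\ C\,\Phi_d(\varepsilon),$$
*where the supremum is over joint laws with $\|X\|^2\le d$ and encoders with $\mathrm{Suff}(F)\le\varepsilon$. Under the further restriction $X\in[-1,1]^d$, the supremum is at least $c\min\{d,\varepsilon\sqrt d\}$.*

There are three regimes.

| Sufficiency | Order of the worst-case error |
|---|---|
| $\varepsilon\le e^{-d}$ | $d\varepsilon$ |
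| $e^{-d}\le\varepsilon\le\sqrt d$ | $\varepsilon\sqrt{d\log(e+1/\varepsilon)}$ |
| $\varepsilon\ge\sqrt d$ | $d$ |

In particular, the bound $O(d\varepsilon)$ has the right order only when $\varepsilon$ is exponentially small in $d$.

Appendix A.2 proves Theorem 2. For large $\varepsilon$, the image is a codeword observed at its decoding threshold, and the caption names a part of the codebook. For small $\varepsilon$, the caption says whether a rare smooth component is present. The decoding failures of a Poisson codebook are tuned to imitate that component, and this produces the logarithm.

### 3.3 Learning the conditional denoiser

Let $\mathcal P$ be a class of joint laws of $(X,Y)$, and let $\mathsf M_P(z,y)=\mathbb E_P[X\mid Z_t=z,Y=y]$. The minimax risk is
$$\mathsf R_t(\mathcal P,n)=\inf_{\widehat{\mathsf M}}\ \sup_{P\in\mathcal P}\ \mathbb E\,\|\widehat{\mathsf M}(Z_t,Y)-\mathsf M_P(Z_t,Y)\|^2 .$$
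Here $\widehat{\mathsf M}$ is built from $n$ independent samples of $(X,Y)$ and evaluated on a fresh one.

**Theorem 3 (Minimax rate for finite classes).** *Let $d,n\ge1$ and $N\ge2$, and consider classes of at most $N$ laws with $\|X\|^2\le d$.*

*(a) The worst such class satisfies*
$$c\,\Phi_d\Big(\frac{\log N}{n}\Big)\le\sup_{\mathcal P}\mathsf R_1(\mathcal P,n)\le C\,\Phi_d\Big(\frac{\log N}{n}\Big).$$

*(b) For some such class, every estimator that returns a member of $\{\mathsf M_P:P\in\mathcal P\}$ has worst-case risk at least $c\,d\min\{1,(\log N)/n\}$.*

The proof is in Appendix A.3. Part (b) covers empirical risk minimization over the candidate denoisers. When $\varepsilon=(\log N)/n$ lies in $[e^{-d},1]$, its worst-case risk exceeds the minimax rate by a factor of order at least $\sqrt{d/\ell(\varepsilon)}$, although the model is well specified. The optimal estimator mixes the candidate distributions first and then denoises.

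## 4 The $\sqrt d$ law in hierarchical models

**The model.** A JGHM consists of two complete $m$-ary trees of depth $L$ with a common root. Every node has a state in $[S]$. Given its parent, each non-root node is drawn independently from a kernel that depends on its tree, its level and its rank among its siblings. The leaves of the two trees form $X$ and $Y$, so $d=m^L$. We take $S,m\ge2$.

Let $\mathcal G(S,m,L,B_\psi)$ be the set of JGHMs whose root probabilities and transition probabilities are all at least $1/B_\psi$. These models satisfy Assumptions 4 and 5 of [OLCM25].

### 4.1 The narrowest critical window

**Corollary 1.** *(a) In every JGHM, every encoder satisfies $\mathrm{Err}_t(F)/d\le C\log S/(t\sqrt d)$.*

*(b) For any joint law with $1\le I(X;Y)<\infty$, if $I(Y;Z_b)-I(Y;Z_a)\ge\frac12I(X;Y)$, then $\log(b/a)\ge 1/(72\sqrt d)$.*

*Proof.* For (a), the root separates $X$ from $Y$, so $\mathrm{Suff}(F)\le I(X;Y)\le\log S$. Also $\Psi_d(\log S)\le3\sqrt d\log S$. For (b), apply Theorem 1 to the constant encoder and integrate (1) over $[a,b]$, using $\Psi_d(\varepsilon)\le2.46\,\varepsilon\sqrt d$ for $\varepsilon\ge1$. ∎

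Part (a) includes the constant encoder. So a per-pixel guarantee at a fixed noise level says nothing about whether the caption is used, unless the guarantee is below order $\log S/\sqrt d$. The next theorem shows that the exponent $1/2$ cannot be improved in either part.

**Theorem 4 (Nearly extremal JGHMs).** *For every $\alpha\in(0,1/2)$ there are $S,m,B_\psi$ with the following property. For every $L\ge1$, there are a model in $\mathcal G(S,m,L,B_\psi)$ with $1\le I(X;Y)\le35$ and an interval $[a,b]\subseteq[1,2]$ such that*
$$b-a\le d^{-1/2+\alpha},\qquad I(Y;Z_b)-I(Y;Z_a)\ge\tfrac12 I(X;Y).$$
*Hence the constant encoder has $\mathrm{Err}_t(F)\ge d^{1/2-\alpha}\,\mathrm{Suff}(F)$ for some $t\in[1,2]$.*

The proof, in Appendix B.1, builds the image tree from the leaves upward. Suppose the information about a node rises by a constant across some interval of noise levels. Cut the interval into about $\sqrt m$ pieces. On one piece the rise is at least of order $1/\sqrt m$, and a code of length $m$ amplifies it back to a constant at the parent. Each level therefore narrows the window by a factor of order $\sqrt m$.

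### 4.2 Minimax denoising risk

**Theorem 5 (Learning the denoiser of a JGHM).** *Write $\mathcal G=\mathcal G(S,m,L,B_\psi)$. For all values of the parameters,*
$$\mathsf R_t(\mathcal G,n)\le C\,\frac{S^2mL\,\sqrt d\,\log^2(2dSn)}{t\,n}.$$
*For the constants $S,m,B_\psi$ of Theorem 4 and all $L,n\ge1$,*
$$\sup_{t\in[1,2]}\mathsf R_t(\mathcal G,n)\ge c\,\frac{d^{1/2-\alpha}}{n}.$$

Appendix B.2 contains the proof. Per pixel, the upper bound at $t=1$ is $\widetilde O\big(S^2mL/(n\sqrt d)\big)$. The corresponding bound in [OLCM25, Theorem 6] decays as $n^{-1/2}$ and does not decay with $d$. That theorem concerns transformers, while our estimator is a Bayesian mixture for which we claim no computational efficiency. The lower bound rules out the per-pixel rate $\widetilde O(1/(nd))$ that the integral formula would suggest.

## 5 Conclusion

At a single noise level, one nat lost by the encoder can cost about $\sqrt d$ in squared error, and no more. This law determines the worst-case price of approximate sufficiency, the minimax rate for finite classes, and the smallest width of a critical window. Hierarchical models with bounded local structure come arbitrarily close to its exponent.

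Two questions remain open. We do not know whether the factor $\sqrt{\ell(\varepsilon)}$ is needed when each pixel is bounded separately. We also do not know whether a trained transformer can attain the rate in Theorem 5.

# Appendix

## A Proofs in Section 3

Write $\gamma_s$ for the density of $\mathcal N(0,sI)$, and $\gamma=\gamma_1$.

### A.1 Proof of Theorem 1

Since $Z_t/\sqrt t=\sqrt tX+g$, rescaling $X$ reduces the first claim to $t=1$. We may assume that $\varepsilon=\mathrm{KL}(\mu\|\nu)$ is positive and finite. Put
$$\rho=\frac{d\mu}{d\nu},\qquad p=\mu*\gamma,\qquad q=\nu*\gamma,\qquad R=\frac pq,\qquad \varphi(u)=u\log u-u+1 .$$
Let $X\sim\nu$, $Z=X+g$ and $\chi=\|g\|^2-d$. The variable $W$ from Section 3.1 can be written
$$W=\varphi(\rho(X))-\rho(X)\log R(Z)+R(Z)-1 .\tag{3}$$
Thus $\mathbb EW=\varepsilon-\mathrm{KL}(p\|q)\le\varepsilon$. Since $W\ge0$, also $\mathbb E\varphi(R(Z))=\mathrm{KL}(p\|q)\le\varepsilon$.

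**Proof of (2).** Tweedie's formula gives $\mathsf M_\mu-\mathsf M_\nu=\nabla\log R$. Compact support makes the gradient and Hessian of $\log R$ bounded. Hence the Gaussian identity $\mathbb E[\chi f(x+g)]=\mathbb E\,\Delta f(x+g)$ applies to $f=\log R$ and to $f=R$. The term $\varphi(\rho(X))-1$ in (3) is integrable and independent of $\chi$. Therefore
$$\mathbb E[\chi W]=-\int p\,\Delta\log R+\int q\,\Delta R=\int p\,\|\nabla\log R\|^2=\mathrm{Reg}_1(\mu,\nu),$$
where we used $\Delta R=R\,(\Delta\log R+\|\nabla\log R\|^2)$.

**Truncating the noise.** Write $\ell=\ell(\varepsilon)\ge1$, so that $e^{-\ell}\le\min\{\varepsilon,1\}$. Set
$$\lambda=\tfrac14\min\{1,\sqrt{\ell/d}\},\qquad T=2d\lambda+2\ell/\lambda,\qquad U=(\chi-T)_+ .$$
For $0\le\lambda\le1/4$ we have $\mathbb Ee^{\lambda\chi}\le e^{2d\lambda^2}$. It follows that
$$\mathbb E[e^{\lambda U}-1]\le\mathbb Ee^{\lambda(\chi-T)}\le e^{-2\ell},\qquad \mathbb EU\le\frac{e^{-2\ell}}\lambda,\qquad \mathbb EU^2\le\frac{2e^{-2\ell}}{\lambda^2}.$$
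Because $W\ge0$, equation (3) gives
$$\mathbb E[\chi W]\le T\varepsilon+\mathbb E[UW]\le T\varepsilon+\mathbb E[U\varphi(\rho)]+\mathbb E[U\rho\,(\log R)_-]+\mathbb E[UR].$$

**Bounding the three terms.**

- By independence, $\mathbb E[U\varphi(\rho)]=\varepsilon\,\mathbb EU\le\varepsilon/\lambda$.
- Weighting by $\rho(X)$ leaves the law of $U$ unchanged and gives $Z$ the law $p$. Under $p$, the event $\log R<-u$ has probability at most $e^{-u}$, so $\mathbb E_p(\log R)_-^2\le2$. By Cauchy–Schwarz, $\mathbb E[U\rho(\log R)_-]\le2e^{-\ell}/\lambda\le2\varepsilon/\lambda$.
- Young's inequality $uR\le\varphi(R)+e^u-1$ with $u=\lambda U$ gives $\mathbb E[UR]\le(\varepsilon+e^{-2\ell})/\lambda\le2\varepsilon/\lambda$.

Adding these,
$$\mathrm{Reg}_1(\mu,\nu)\le\varepsilon\Big(2d\lambda+\frac{7\ell}\lambda\Big)\le\varepsilon\Big(\tfrac12\sqrt{d\ell}+28\max\{\ell,\sqrt{d\ell}\}\Big)\le29\,\Psi_d(\varepsilon).$$
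Finally, $\mathrm{Err}_t(F)=\mathbb E\,\mathrm{Reg}_t(P_{X|Y},P_{X|F(Y)})$. Jensen's inequality for $\Psi_d$ gives the second claim. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Let $\mu,\nu$ be supported in the ball of radius $\sqrt d$, with $\mathrm{KL}(\mu\|\nu)=\varepsilon$. Trivially $\mathrm{Reg}_1\le4d$.

The argument of [OLCM25, Proposition 3] gives $\mathrm{Reg}_1\le2d\varepsilon$. Indeed, by Pinsker's inequality, $\|\mathsf M_\mu(z)-\mathsf M_\nu(z)\|^2$ is at most $2d$ times the KL divergence between the two posteriors. By the chain rule, that divergence has mean at most $\varepsilon$.

If $\ell(\varepsilon)>d$, then $d\varepsilon\le\varepsilon\sqrt{d\,\ell(\varepsilon)}$. Otherwise Theorem 1 gives $\mathrm{Reg}_1\le58\,\varepsilon\sqrt{d\,\ell(\varepsilon)}$. In all cases,
$$\mathrm{Reg}_1(\mu,\nu)\le58\,\Phi_d\big(\mathrm{KL}(\mu\|\nu)\big).\tag{4}$$
Jensen's inequality for $\Phi_d$ completes the upper bound.

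**Hard families.** A *family* is a list $(P_b)_{b\in[k]}$ of laws of a pair $(V,X)$. Draw $B$ uniformly from $[k]$, then draw $(V,X)\sim P_B$, and define
$$\mathrm{Gain}_t=\mathbb E\,\big\|\mathbb E[X\mid Z_t,V,B]-\mathbb E[X\mid Z_t,V]\big\|^2 .$$
This equals $\mathrm{Err}_t(F)$ for the caption $Y=(V,B)$ and the encoder $F(Y)=V$, whose sufficiency is $I(X;B\mid V)$.

To *dilute* a family by $s\in[0,1]$, keep $(V,X)$ with probability $s$ and otherwise replace it by $(\ast,0)$, where $\ast$ is a new symbol. This multiplies the gain, the sufficiency and all total variation distances by $s$.

**Lemma 1.** *For every $d\ge1$ and $\varepsilon>0$ there is a family with $\|X\|^2\le d$ and $\mathrm{Gain}_1\ge c\,\Phi_d(\varepsilon)$ such that:*

- *if $\varepsilon\le1$, then $k=2$ and $\mathrm{TV}(P_1,P_2)\le\varepsilon$;*
- *if $\varepsilon>1$, then $\log k\le\varepsilon$.*

In the first case we can write
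$$P_b=(1-\varepsilon)Q+\varepsilon Q_b\tag{5}$$
with $Q$ not depending on $b$, so $I(X;B\mid V)\le I(V,X;B)\le\varepsilon\log2$. In the second case $I(X;B\mid V)\le\log k\le\varepsilon$. Lemma 1 therefore gives the lower bound $c\,\Phi_d(\varepsilon)$.

*Proof of Lemma 1.* If $d$ is bounded by an absolute constant, take $X=\pm e_1$ with sign determined by $B$, and dilute by $\min\{1,\varepsilon\}$. From now on $d$ is large.

**Step 1: a Poisson family for small $\varepsilon$.** Let $D=\lfloor d/9\rfloor\ge8$ and work in $\mathbb R^D$, setting the other coordinates of $X$ to zero. Fix $\eta\in[e^{-D},1/4]$ and put $\tau=\log(1/\eta)$. Let $f_D$ be the $\chi^2_D$ density, and define $r$ and $h$ by
$$\Pr(\chi^2_D>r)=\eta,\qquad h=f_D(r)/\eta .$$
We claim that
$$D/2\le r\le5D,\qquad \tfrac1{12}\sqrt{\tau/D}\le h\le\tfrac12 .\tag{6}$$

The median $r_0$ of $\chi_D^2$ lies within one standard deviation of the mean, so $r>r_0\ge D-\sqrt{2D}\ge D/2$. The tail bound $\Pr(\chi_D^2\ge D+2\sqrt{D\tau}+2\tau)\le e^{-\tau}$ of [LM00] gives $r\le D+4\sqrt{D\tau}\le5D$.

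Since $f_D$ is log-concave, the function $s\mapsto-\log\Pr(\chi_D^2>s)$ is convex. Its derivative at $r$ is $h$, so
$$h\ge\frac{\tau-\log2}{r-r_0}\ge\frac{\tau/2}{6\sqrt{D\tau}} .$$
Lastly, $f_D(s)\ge f_D(r)e^{-(s-r)/2}$ for $s\ge r$, and integrating gives $h\le1/2$. This proves (6).

Let $\mathbb B$ be the ball of radius $3\sqrt D$, and let $\kappa=\int_{\mathbb B}\gamma\le1$. Let $\mathrm{Poi}$ be the law of a Poisson process $\Pi$ on $\mathbb B$ with constant intensity $\lambda=\pi^{-D/2}e^{-r/2}/\eta$. Define the measures
$$\Lambda_\Pi=\lambda^{-1}\sum_{x\in\Pi}\gamma(x)\,\delta_x,\qquad \Lambda_*(dx)=\mathbf 1_{\mathbb B}(x)\gamma(x)\,dx .$$
Since $\mathbb E\Lambda_\Pi=\Lambda_*$, the following are probability laws for $(V,X)=(\Pi,X)$:
$$P_1=\kappa^{-1}\,\mathrm{Poi}(d\Pi)\,\Lambda_\Pi(dx),\qquad P_2=(1-\eta)P_1+\eta\,\kappa^{-1}\,\mathrm{Poi}(d\Pi)\,\Lambda_*(dx).$$
They satisfy $\mathrm{TV}(P_1,P_2)\le\eta$.

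**Step 2: a formula for the gain.** Put $p_\Pi=\Lambda_\Pi*\gamma$, $p_*=\Lambda_**\gamma$ and $T=p_\Pi/(\eta p_*)$. Let $\mathsf M_\Pi$ and $\mathsf M_*$ be the posterior means for the priors proportional to $\Lambda_\Pi$ and $\Lambda_*$.

With respect to $\mathrm{Poi}(d\Pi)\,dz$, the pair $(\Pi,Z_1)$ has density $a_1=p_\Pi/\kappa$ under $P_1$ and density $a_2=((1-\eta)p_\Pi+\eta p_*)/\kappa$ under $P_2$. The two posterior means differ by $(\mathsf M_*-\mathsf M_\Pi)/(1+(1-\eta)T)$. Hence
$$\mathrm{Gain}_1=\mathbb E_{\mathrm{Poi}}\!\int\frac{a_1a_2}{2(a_1+a_2)}\,\frac{\|\mathsf M_\Pi-\mathsf M_*\|^2}{(1+(1-\eta)T)^2}\,dz\ \ge\ \frac\eta4\int p_*(z)\,\mathbb E_{\mathrm{Poi}}\!\left[\frac{T\,\|\mathsf M_\Pi-\mathsf M_*\|^2}{(1+T)^2}\right]dz,\tag{7}$$
where the integrand is zero when $\Pi$ is empty.

**Step 3: one codeword on the critical shell.** Fix $z$ with $\|z\|^2\le4D$, and change variables to $y=\sqrt2\,(x-z/2)$. The set $\{\|y\|^2\le8D\}$ corresponds to a subset of $\mathbb B$. From $\gamma(x)\gamma(z-x)=\gamma_2(z)\gamma_{1/2}(x-z/2)$ and Markov's inequality,
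$$p_*(z)=\kappa_z\,\gamma_2(z)\quad\text{for some }\kappa_z\in[7/8,1].$$
Let $y_j$ be the images of the points of $\Pi$, and put $w(y)=e^{(r-\|y\|^2)/2}$. The same factorization gives
$$T=\kappa_z^{-1}\sum_jw(y_j),\qquad \mathsf M_\Pi(z)=\frac z2+\frac{\sum_jw(y_j)\,y_j}{\sqrt2\,\sum_jw(y_j)} .$$

The squared norms $\|y_j\|^2$ form a Poisson process. Its intensity at $s$ equals $h\,(s/r)^{D/2-1}$ for $s\le8D$, and is at most this for larger $s$. By (6):

- the mean number of points with $r<\|y\|^2\le r+1$ is at least $h$;
- the mean number with $\|y\|^2\le r+1$ is $h\,(2r/D)(1+1/r)^{D/2}\le5e<14$;
- the mean of $\sum w(y_j)$ over points with $\|y_j\|^2>r+1$ is at most $\Pr(\chi^2_D>r)/\eta=1$.

Let $\mathcal E$ be the event that exactly one point $y_1$ has $\|y_1\|^2\le r+1$, that this point has $\|y_1\|^2>r$, and that the other points have total weight at most $2$. Independence of disjoint regions and Markov's inequality give $\Pr(\mathcal E)\ge he^{-14}/2$.

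On $\mathcal E$ we have $T\in[1/2,4]$ and $w(y_1)/\sum_jw(y_j)\ge1/5$. Condition on $\mathcal E$, on the other points, and on the unordered pair $\{y_1,-y_1\}$. The sign of $y_1$ is then uniform, and it affects neither $T$ nor $\mathsf M_*(z)$. Averaging over the sign shows that $\|\mathsf M_\Pi-\mathsf M_*\|^2$ has conditional mean at least $\|y_1\|^2/50\ge D/100$.

The set $\{\|z\|^2\le4D\}$ has $\gamma_2$-measure at least $1/2$. So (6) and (7) give
$$\mathrm{Gain}_1\ge c\,\eta hD\ge c'\eta\sqrt{D\log(1/\eta)} .$$
Taking $\eta=\varepsilon$ proves the lemma for $\varepsilon\in[e^{-D},1/4]$. For $\varepsilon<e^{-D}$, dilute the family with $\eta=e^{-D}$ by $\varepsilon e^D$, which gives gain at least $c'\varepsilon D$. For $1/4<\varepsilon<35$, use $\eta=1/4$ and the concavity of $\Phi_d$.

**Step 4: a binary code for $\varepsilon\ge35$.** Let $k=\lfloor e^{\min\{\varepsilon,\sqrt d\}}\rfloor\ge2^{50}$. Consider the scalar channel $x\mapsto tx+\sqrt t\,g$ with $x$ uniform on $\{\pm1\}$. By the I-MMSE formula, its mutual information has derivative at least some $c_0>0$ on $(0,1]$.

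Put $t_0=1-18/(c_0\sqrt d)\ge1/2$. The channels at times $t_0$ and $1$ satisfy the hypothesis of Lemma 3 (Appendix C) with $q=2$ and $m=d$. That lemma gives a family with constant $V$ and $X\in\{\pm1\}^d$ for which
$$I(B;Z_1)-I(B;Z_{t_0})\ge\tfrac34\log k .$$
By (1), $\mathrm{Gain}_t\ge c\sqrt d\log k$ for some $t\in[t_0,1]$. Replacing $X$ by $\sqrt t\,X$ moves this gain to time $1$ and multiplies it by $t\ge1/2$. The result is at least $c'\min\{d,\varepsilon\sqrt d\}\ge c''\Phi_d(\varepsilon)$. ∎

**Bounded pixels.** The families used for bounded $d$ and in Step 4 lie in $[-1,1]^d$. For large $d$ and $\varepsilon<35$, dilute the Step 4 family with parameter $35$ by $\varepsilon/35$. This proves the last claim of Theorem 2. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Lemma 2 (Appendix C), with $A=N$, gives a data-dependent mixture $\widehat P$ of laws in $\mathcal P$ such that $\mathbb E\,\mathrm{KL}(P\|\widehat P)\le(\log N)/n$. Use the denoiser $\mathsf M_{\widehat P}$. Its risk is $\mathbb E\,\mathrm{Reg}_1(P_{X|Y},\widehat P_{X|Y})$. By the chain rule,
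$$\mathbb E_Y\,\mathrm{KL}(P_{X|Y}\|\widehat P_{X|Y})\le\mathrm{KL}(P\|\widehat P).$$
Now (4) and Jensen's inequality bound the risk by $58\,\Phi_d((\log N)/n)$.

**Lower bound.** For any family, write $\mathsf M_B=\mathbb E[X\mid Z_t,V,B]$. The best approximation to $\mathsf M_B$ by a function of $(Z_t,V)$ is $\mathbb E[X\mid Z_t,V]$. Thus any random function $\widehat{\mathsf M}$ independent of $(B,V,X,g)$ satisfies
$$\mathbb E\,\|\widehat{\mathsf M}(Z_t,V)-\mathsf M_B\|^2\ge\mathrm{Gain}_t .\tag{8}$$

Put $K_0=\lfloor\log_2N\rfloor$ and $\varepsilon=K_0\log2/(2n)\ge(\log N)/(4n)$. Take the family of Lemma 1 for this $\varepsilon$, and set
$$(K,\eta)=\begin{cases}(K_0,\varepsilon)&\text{if }\varepsilon\le1,\\(2n,1)&\text{if }\varepsilon>1.\end{cases}$$
In both cases $k^K\le N$, $n\eta/K\le1/2$, and $P_b=(1-\eta)Q+\eta Q_b$ as in (5).

For each $\beta\in[k]^K$, define a joint law by drawing $J$ uniformly from $[K]$, drawing $(V,X)\sim P_{\beta_J}$, and setting $Y=(J,V)$. Give $\beta$ the uniform prior.

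Fix the index $j$ of the test sample. With probability at least $1-n\eta/K\ge1/2$, no training sample both has index $j$ and comes from the component $Q_{\beta_j}$. This event is independent of $\beta$. Conditionally on it, the training data are independent of $\beta_j$. By (8), the Bayes risk is at least $\mathrm{Gain}_1/2\ge c\,\Phi_d((\log N)/n)$. This proves (a).

**Part (b).** Use the same product construction with $K=K_0$ and $\eta=\min\{1,K/(2n)\}$. Apply it to the family $X=\pm\sqrt d\,e_1$ diluted by $\eta$. An estimator that returns a candidate denoiser selects some $\widehat\beta$. By the argument above, $\widehat\beta_j\ne\beta_j$ with probability at least $1/4$ for each $j$. Each wrong coordinate adds $4d\eta/K$ to the risk. The Bayes risk is therefore at least $d\eta\ge c\,d\min\{1,(\log N)/n\}$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 4

**Constants.** Let $q=2^{50}$ and $\sigma=(\log^2q+2)^{1/2}$. Let $\widetilde I_0(t)$ be the mutual information of the channel $x\mapsto tx+\sqrt t\,g$ with $x$ uniform on $[q]$. By the I-MMSE formula,
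$$\Delta=\min\{1,\ \widetilde I_0(2)-\widetilde I_0(1)\}>0 .$$
Choose $\theta\in(0,1/12]$ so that $\omega=\theta\log q+H_2(\theta)\le\Delta/2$, where $H_2$ is the binary entropy. These constants are absolute. Now choose $m\ge3$ so large that
$$K=\Big\lfloor\frac{\Delta\sqrt m}{2(8\sigma+\log(2q))}\Big\rfloor\ge m^{1/2-\alpha}.$$
Put $S=q^{m+1}$ and $B_\psi=S/\theta$. We view a state as a pair in $[q]\times[q^m]$, called its *label* and its *index*. The root is uniform, and $B$ denotes its label.

**The image tree.** Each height $h\in[L]$ will have a codebook $c_h:[q]\times[q^m]\to[q]^m$. A node of height $h$ in state $s$ sends the $\iota$-th symbol $u$ of $c_h(s)$ to its $\iota$-th child. With probability $\theta$ the child ignores $u$ and takes a uniform state. Otherwise, an internal child takes label $u$ and a uniform index, while a leaf takes the pixel value $u\in[q]\subseteq[S]$. All transition probabilities are at least $\theta/S$.

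Consider the noisy pixels at time $t$ below a node of height $h$. Let $I_h(t)$ be their mutual information with a uniform symbol sent to that node. For $h\ge1$, let $\widetilde I_h(t)$ be their mutual information with the node's label when its state is uniform.

Revealing whether the node ignored its symbol changes the information from $I_h(t)$ to $(1-\theta)\widetilde I_h(t)$. This is an increase of at most $H_2(\theta)$. Hence, for all $h\ge0$,
$$\widetilde I_h(t)-\omega\le I_h(t)\le\widetilde I_h(t).\tag{9}$$

**Choosing the codebooks.** We construct nested intervals $[a_h,b_h]$ of length $K^{-h}$ such that $\widetilde I_h(b_h)-\widetilde I_h(a_h)\ge\Delta$. Begin with $[a_0,b_0]=[1,2]$.

Given the interval at height $h$, (9) shows that $I_h$ rises by at least $\Delta/2$ across it. Cut it into $K$ equal pieces, and let $[a_{h+1},b_{h+1}]$ be a piece on which $I_h$ rises by at least $\Delta/(2K)$. The choice of $K$ ensures that
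$$m\cdot\frac{\Delta}{2K}\ge8\sigma\sqrt m+\log(2q).$$

Apply Lemma 3, with $k=q$, to the two channels from the sent symbol to the noisy pixels at times $a_{h+1}$ and $b_{h+1}$. It supplies words $c(b,j)$ for $b\in[q]$ and $j\in[M]$. Since $M\le q^m$ and both are powers of two, $M$ divides $q^m$. Define $c_{h+1}(b,j)=c(b,j\bmod M)$, with residues taken in $[M]$.

Given a node's state, its $m$ subtrees are independent uses of the channel at height $h$. Lemma 3 therefore gives
$$\widetilde I_{h+1}(b_{h+1})-\widetilde I_{h+1}(a_{h+1})\ge\tfrac34\log q\ge\Delta,$$
which completes the induction. With $[a,b]=[a_L,b_L]$ we obtain
$$b-a\le d^{-1/2+\alpha},\qquad I(B;Z_b)-I(B;Z_a)\ge\tfrac34\log q .\tag{10}$$

**The text tree.** With probability $1-\theta$, each node copies its parent's label and takes a uniform index. Otherwise it takes a uniform state.

Estimate labels from the leaves upward by a majority vote of the first three children, breaking ties arbitrarily. The worst-case error probabilities satisfy $e_0=0$ and $e_{h+1}\le3(e_h+\theta)^2$. Since $\theta\le1/12$, induction gives $e_h\le\theta$. Fano's inequality then gives $H(B\mid Y)\le\omega$.

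The text depends on the root only through $B$. Hence $I(X;Y)\le\log q<35$, and
$$0\le I(B;Z_t)-I(Y;Z_t)=I(B;Z_t\mid Y)\le\omega .$$
Combining this with (10),
$$I(Y;Z_b)-I(Y;Z_a)\ge\tfrac12\log q\ge\max\{1,\tfrac12I(X;Y)\}.$$
In particular $I(X;Y)\ge1$. The claim about the constant encoder follows from (1). ∎

### B.2 Proof of Theorem 5

**Upper bound.** A JGHM is specified by at most $3mLS$ probability vectors on $[S]$. Put $G=4dSn$. Replace each such vector $w$ by the probability vector $w'$ proportional to $(\lfloor Gw_s\rfloor+1)_{s\in[S]}$. Then $w\le(1+S/G)\,w'$ coordinatewise.

The two trees have at most $4d$ nodes in total, so the rounded model $P'$ satisfies $P\le e^{1/n}P'$. The number $N$ of rounded models obeys $\log N\le3mLS^2\log(G+1)$. Apply Lemma 2 to these models with $A=eN$. This gives
$$\mathbb E\,\mathrm{KL}(P\|\widehat P)\le\varepsilon:=(1+\log N)/n .$$
As in Appendix A.3, Theorem 1 bounds the risk of $\mathsf M_{\widehat P}$ by
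$$\frac{29}t\,\Psi_d(\varepsilon)\le\frac{58}t\,\varepsilon\sqrt d\,\log(e+n),$$
which is the stated bound.

**Lower bound.** Keep the image tree of Appendix B.1. Make all text kernels uniform, so that $Y$ is independent of the root and of $X$. Couple the noise levels by $Z_t=tX+W_t$, with $W$ a Brownian motion. Then $X\to Z_b\to Z_a$ is a Markov chain.

Let $\pi_t$ be the posterior law of the uniform root label $B$ given $Z_t$. By (10),
$$\mathbb E[H(\pi_a)-H(\pi_b)]\ge\tfrac34\log q .$$
Entropy is uniformly continuous on the simplex and bounded by $\log q$, and $q$ is an absolute constant. Hence $\mathbb E\|\pi_b-\pi_a\|^2\ge c$. So some label $s$ satisfies $\mathbb E(\pi_b(s)-\pi_a(s))^2\ge c/q$.

Put $\delta=1/(4\sqrt n)$ and $f=\mathbf 1_{\{s\}}-1/q$. Let $P_\pm$ be the models whose root label has law $(1\pm\delta f)/q$ and whose root index is uniform. Both belong to $\mathcal G$.

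Draw a uniform sign $\Xi$ and sample from $P_\Xi$. The root label is then uniform, and
$$\Pr(\Xi=+\mid Z_t)=\tfrac12\big(1+\delta(\pi_t(s)-1/q)\big).$$
By Pinsker's inequality,
$$I(\Xi;Z_b)-I(\Xi;Z_a)=I(\Xi;Z_b\mid Z_a)\ge\frac{\delta^2}2\,\mathbb E(\pi_b(s)-\pi_a(s))^2\ge\frac{c'}n .$$
By (1) and (10), the family $(P_+,P_-)$ has $\mathrm{Gain}_t\ge c'd^{1/2-\alpha}/n$ for some $t\in[a,b]$.

Bounding KL by the $\chi^2$ divergence of the root laws gives $\mathrm{KL}(P_+\|P_-)\le8\delta^2$. Hence $\mathrm{TV}(P_+^{\otimes n},P_-^{\otimes n})\le1/2$. So the two laws of the training data share a component of weight $1/2$, on which the data are independent of $\Xi$. By (8), every estimator has average risk at least $\mathrm{Gain}_t/2$. ∎

## C Auxiliary lemmas

The first lemma is the standard mixture bound of [Bar87, YB99].

**Lemma 2.** *Let $P^{(1)},\dots,P^{(N)}$ be probability laws. There is a mixture $\widehat P$ of them, with weights computed from $n$ samples, with the following property. If the samples come from a law $P$ satisfying $P^{\otimes n}\le\frac AN\sum_j(P^{(j)})^{\otimes n}$, then $\mathbb E\,\mathrm{KL}(P\|\widehat P)\le(\log A)/n$.*

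*Proof.* Let $\widehat P_i$ be the posterior predictive law after $i$ samples under the uniform prior. The chain rule gives
$$\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(P\|\widehat P_i)=\mathrm{KL}\Big(P^{\otimes n}\,\Big\|\,\frac1N\sum_j(P^{(j)})^{\otimes n}\Big)\le\log A .$$
Take $\widehat P=\frac1n\sum_{i<n}\widehat P_i$ and use the convexity of KL. ∎

**Lemma 3 (Amplification by binning).** *Let $q\ge2$, $k\ge2^{50}$ and $m\ge1$ be integers, and put $\sigma=(\log^2q+2)^{1/2}$. Let two channels with input alphabet $[q]$ have mutual informations $I_0$ and $I_1$ under the uniform input. Suppose that*
$$m(I_1-I_0)\ge8\sigma\sqrt m+\log(2k).$$
*Then there are a power of two $M\le q^m$ and words $c(b,j)\in[q]^m$, for $b\in[k]$ and $j\in[M]$, such that*
$$I(B;O_1)-I(B;O_0)\ge\tfrac34\log k .$$
*Here $(B,J)$ is uniform on $[k]\times[M]$, and $O_0,O_1$ are the outputs of $m$ independent uses of each channel on $c(B,J)$.*

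*Proof.* Fix one of the channels. Draw $N$ independent uniform words $c_1,\dots,c_N$, and let $\mathcal I(N)$ be the mutual information between a uniform message and the output, averaged over the words.

By symmetry, assume that $c_1$ is sent. Let $i_j$ be the log-likelihood ratio of the output under the input $c_j$ against a uniform input. With $\Lambda=\frac1N\sum_je^{i_j}$, we have $\mathcal I(N)=\mathbb E[i_1-\log\Lambda]$.

Given $c_1$ and the output, $\mathbb Ee^{i_j}=1$ for $j\ne1$. Jensen's inequality gives
$$\mathcal I(N)\ge-\mathbb E\log(1/N+e^{-i_1})\ge\mathbb E\min\{i_1,\log N\}-\log2 .$$
In the other direction, $\log\Lambda\ge(i_1-\log N)_+-(\log\Lambda)_-$. Given the words and a uniform message, $\Lambda$ is the density of the output relative to its law under a uniform input. Thus $\mathbb E(\log\Lambda)_-\le\sup_{u>0}u\log(1/u)=1/e$. Together these bounds give
$$\big|\mathcal I(N)-\mathbb E\min\{i_1,\log N\}\big|\le1 .$$

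Now draw all $kM$ words $c(b,j)$ independently and uniformly. By the chain rule, the average of $I(B;O)$ is $\mathcal I(kM)-\mathcal I(M)$. Therefore
$$\Big|\,\mathbb E\,I(B;O)-\int_{\log M}^{\log(kM)}\Pr(i_1>u)\,du\,\Big|\le2 .\tag{11}$$

The variable $i_1$ is a sum of $m$ independent terms, each with mean $I_0$ or $I_1$ according to the channel. Each term is at most $\log q$ and falls below $-u$ with probability at most $e^{-u}$. Its variance is therefore at most $\sigma^2$.

Let $M$ be the least power of two with $\log M\ge mI_0+4\sigma\sqrt m$. The hypothesis gives $\log(kM)\le mI_1-4\sigma\sqrt m$, and in particular $M\le q^m$. By Chebyshev's inequality, the integrand in (11) is at most $1/16$ for channel $0$ and at least $15/16$ for channel $1$. Hence
$$\mathbb E\,[I(B;O_1)-I(B;O_0)]\ge\tfrac78\log k-4\ge\tfrac34\log k .$$
Some choice of words does at least as well as this average. ∎
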